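\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\dSP}{\delta_{SP0}}
\newcommand{\dRT}{\delta_{RT0}}
\newcommand{\dPS}{\delta_{PS1}}
\newcommand{\dTR}{\delta_{TR1}}
\newcommand{\zs}{\boldsymbol{z}^*}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Responsible populations with interconnected local resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback-evolving games identify incentive policies under which a population sustains a resource, even when an irresponsible population also consumes it. In this paper, we ask whether such ``responsible'' policies still work when they are used side by side. We consider any number of populations, each with its own resource, whose activities spill over onto the resources of others. Each population is assumed to have the dominant effect on its own resource. If the spillover graph is acyclic, every profile of responsible policies makes the sustained equilibrium globally stable. If it has a directed cycle, then for almost all rates, however weak the spillovers, an open set of responsible profiles produces an oscillating tragedy of the commons from an open set of initial conditions. Local analysis can miss this outcome: the equilibrium is locally stable for all responsible profiles exactly when the spillovers satisfy Kolmogorov's cycle condition, which always holds for two populations. We then tie each population's incentives to the resources in proportion to its impact on them, and show that under responsible policies an interior equilibrium is globally stable whenever it exists. For three or more populations with generic all-to-all spillovers, no other weighted average of the resources guarantees even local stability for all payoffs.
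\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Natural resources are often governed locally, by rules that respond to local conditions \cite{ostrom}. Their use, however, has effects elsewhere. Pumping in one district lowers the water table in the next, and fishing in one bay depletes the stocks of another. A rule designed for one community therefore operates alongside the rules of its neighbors.

\emph{Feedback-evolving games} describe such rules by letting the payoffs of an evolutionary game depend on a resource that the players themselves alter \cite{weitz,tilman,ito}. For one population, the policies that avert a tragedy of the commons are known. Several extensions involve more than one population. Two communities sharing one environment are studied in \cite{gong,kawano}, spatially distributed environments in \cite{lin}, and two communities with environments attached to their links in \cite{betz}.

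Our starting point is the work of Paarporn and Nelson \cite{pn}. They found the policies with which a ``responsible'' population sustains a resource that an ``irresponsible'' population also consumes. Vahmian and Paarporn \cite{vp} extended this to a game among many irresponsible populations. In both papers only one population adapts to the resource in the long run, so the limiting dynamics are planar. Populations that each have a local resource are proposed in \cite{pn} as a direction for future work. To our knowledge, it has not been determined when responsible policies remain effective in that setting.

In this paper, we consider a network of populations with local resources. Every population has the dominant effect on its own resource, and uses a policy that would sustain it even if all of the others were irresponsible. The question we address is
\begin{center}
\emph{If every population is responsible, are the resources sustained?}
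\end{center}
Our contributions, under these assumptions, are:
\begin{itemize}
\item A dichotomy for the global dynamics. On acyclic networks, all responsible policies lead to the sustained equilibrium. On every other network, for almost all rates, some responsible policies lead to an oscillating tragedy from an open set of initial conditions.
\item A necessary and sufficient condition on the spillovers for all responsible policies to be locally stable.
\item A way of indexing incentives that makes an interior equilibrium globally stable whenever there is one. For three or more populations with generic all-to-all spillovers, it is the only weighted average of resource levels that works for all payoffs.
\end{itemize}
The first item shows that a responsible neighbor can be more dangerous than an irresponsible one. This already happens with two identical populations and arbitrarily weak spillovers, where the equilibrium is always locally stable.

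Section \ref{sec:model} reviews the single-population game and introduces the network. Section \ref{sec:local} treats local stability. Section \ref{sec:global} states the main result, and Section \ref{sec:design} concerns the design of incentives. All proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

\subsection{Preliminary on a single population}

Agents choose between low and high consumption of a resource whose level is $n\in[0,1]$. Let $x\in[0,1]$ be the fraction of low consumers. With low consumption listed first, the payoff matrix is
\[
nA_1+(1-n)A_0,\qquad A_k=\begin{bmatrix}R_k&S_k\\T_k&P_k\end{bmatrix}.
\]
The payoff advantage of low consumption is then
\begin{equation}\label{eq:g}
\begin{aligned}
g(x,n)={}&(1-n)\,[x\dRT+(1-x)\dSP]\\
&-n\,[x\dTR+(1-x)\dPS],
\end{aligned}
\end{equation}
where $\dRT:=R_0-T_0$, $\dSP:=S_0-P_0$, $\dTR:=T_1-R_1$ and $\dPS:=P_1-S_1$. The following standard assumption applies to every population in this paper.

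\begin{assumption}\label{as:PD}
High consumption is dominant when the resource is abundant: $\dTR>0$ and $\dPS>0$.
\end{assumption}

The pair $(\dSP,\dRT)$ is the population's \emph{policy}. Its entries reward unilateral and mutual cooperation, respectively, when the resource is depleted. Low consumers restore the resource at rate $\theta>0$ and high consumers degrade it at rate $\alpha>0$. An \emph{irresponsible} population, one with $\dSP,\dRT<0$, converges to high consumption. In the limit it adds a constant degradation rate $\kappa\ge0$, which gives
\begin{equation}\label{eq:1pop}
\begin{aligned}
\dot x&=x(1-x)g(x,n),\\
\dot n&=\epsilon n(1-n)(\theta x-\alpha(1-x)-\kappa),
\end{aligned}
\end{equation}
with time scale $\epsilon>0$.

\begin{theorem}[adapted from \cite{weitz,pn}]\label{thm:known}
Let $\kappa<\theta$, $\bar x:=\frac{\alpha+\kappa}{\alpha+\theta}$ and $\dSP>0$.

\noindent 1) If the policy satisfies
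\begin{equation}\label{eq:resp}
\max\Big\{-\frac{1-\bar x}{\bar x}\dSP,-\dTR\Big\}<\dRT<\frac{\dTR}{\dPS}\dSP,
\end{equation}
then \eqref{eq:1pop} has exactly one asymptotically stable fixed point, and it lies in $(0,1)^2$.

\noindent 2) If $\dRT>\frac{\dTR}{\dPS}\dSP$, then the boundary of $[0,1]^2$ is an attracting heteroclinic cycle.
\end{theorem}

We say that a resource undergoes an \emph{oscillating tragedy of the commons} (OTOC) if, as in item 2,
\[
\liminf_{t\to\infty}n(t)=0\quad\text{and}\quad\limsup_{t\to\infty}n(t)=1 .
\]

\subsection{Model: populations with local resources}

There are $N\ge2$ populations. Population $i$ has a fraction $x_i$ of low consumers, a local resource $n_i$, a time scale $\epsilon_i>0$, and payoff matrices $A_0^{(i)},A_1^{(i)}$. Its payoff advantage $g_i$ has the form \eqref{eq:g}, with superscript $i$ on the parameters. Population $j$ restores and degrades resource $i$ at \emph{rates} $\theta_{ij},\alpha_{ij}\ge0$. The dynamics are
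\begin{equation}\label{eq:net}
\begin{aligned}
\dot x_i&=x_i(1-x_i)g_i(x_i,n_i),\\
\dot n_i&=\epsilon_in_i(1-n_i)h_i(x),
\end{aligned}
\end{equation}
where $h_i(x):=\sum_{j}(\theta_{ij}x_j-\alpha_{ij}(1-x_j))$. Initial conditions lie in the invariant set $(0,1)^{2N}$, and global stability always refers to this set.

The \emph{impact matrix} $B$ has entries $B_{ij}:=\theta_{ij}+\alpha_{ij}$. The \emph{spillover graph} $\G$ has an edge $j\to i$ whenever $j\ne i$ and $B_{ij}>0$. We exclude spillovers that simply overwhelm a population.

\begin{assumption}\label{as:dom}
Each population has the dominant effect on its own resource: $\theta_{ii}>\sum_{j\ne i}\alpha_{ij}$ and $\alpha_{ii}>\sum_{j\ne i}\theta_{ij}$.
\end{assumption}

The first inequality is the condition $\kappa<\theta$ of Theorem \ref{thm:known}, and the second is its mirror image. Assumptions \ref{as:PD} and \ref{as:dom} are in force from now on. For all $x\in[0,1]^N$ we have
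\begin{equation}\label{eq:hbounds}
B_{ii}(x_i-\bar x_i)\le h_i(x)\le B_{ii}(x_i-\underline x_i),
\end{equation}
where
\[
\bar x_i:=\frac{\sum_j\alpha_{ij}}{B_{ii}}<1,\qquad
\underline x_i:=\frac{\alpha_{ii}-\sum_{j\ne i}\theta_{ij}}{B_{ii}}>0 .
\]

\begin{definition}
The policy of population $i$ is \emph{responsible} if $\dSP^i>0$ and its parameters satisfy \eqref{eq:resp} with $\bar x=\bar x_i$. A \emph{responsible profile} consists of a responsible policy for every population.
\end{definition}

If all of the other populations are irresponsible, the resource of a responsible population converges to a positive level from every initial condition (Lemma \ref{lem:conv}).

The equation $h(x)=0$ has a unique solution $x^*$, which depends only on the rates and satisfies $\underline x_i\le x_i^*\le\bar x_i$ (Lemma \ref{lem:balance}). Under a responsible profile, \eqref{eq:net} therefore has a unique interior fixed point
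\[
\zs=(x^*,n^*),\qquad n_i^*=-\frac{g_i(x_i^*,0)}{\frac{\partial g_i}{\partial n}(x_i^*)} .
\]
Unless stated otherwise, the matrices $A_1^{(i)}$ and the time scales are arbitrary and fixed. Only the policies are chosen.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability analysis of the networked game}\label{sec:local}

We first determine when $\zs$ is locally stable for all responsible profiles. Call a nonnegative square matrix $K$ \emph{reciprocal} if
\begin{equation}\label{eq:kolm}
K_{i_1i_2}K_{i_2i_3}\cdots K_{i_Li_1}=K_{i_2i_1}K_{i_3i_2}\cdots K_{i_1i_L}
\end{equation}
for all distinct indices $i_1,\dots,i_L$ with $L\ge3$. This is Kolmogorov's cycle condition. It holds if and only if each strongly connected component admits weights $\pi_i>0$ with $\pi_iK_{ij}=\pi_jK_{ji}$ on that component \cite[Sec.~1.5]{kelly}.

\begin{theorem}\label{thm:local}
The local stability of $\zs$ depends on the impact matrix as follows.

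\noindent 1) If $B$ is reciprocal, then $\zs$ is locally asymptotically stable for every responsible profile.

\noindent 2) If $B$ is not reciprocal, then $\zs$ is unstable for a nonempty open set of responsible profiles.
\end{theorem}

Item 1 covers all acyclic networks, all symmetric networks, and every network of two populations. Item 2 applies to any violation of \eqref{eq:kolm}, however small. The linearized system is a network of damped oscillators, and it is classical that asymmetric coupling can destabilize such systems \cite{kirillov}. The content of item 2 is that responsible policies can exploit \emph{every} failure of reciprocity. The proof is in Appendix \ref{app:jac}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results: tragedy among responsible populations}\label{sec:global}

Theorem \ref{thm:local} suggests that reciprocal spillovers are harmless. Our main result shows that the global dynamics obey a much stricter condition.

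\begin{theorem}[Dichotomy for responsible policies]\label{thm:main}
The following hold for system \eqref{eq:net}.

\noindent 1) If $\G$ has no directed cycle, then $\zs$ is globally asymptotically stable for every responsible profile.

\noindent 2) Suppose that two populations $i\ne j$ satisfy
\begin{equation}\label{eq:ND}
(B^{-1})_{ij}\,(B^{-1})_{ji}\ne0\quad\text{and}\quad x_i^*\ne\tfrac12 .
\end{equation}
Then there is a nonempty open set of responsible profiles, each of which has a nonempty open set of initial conditions from which both $n_i$ and $n_j$ undergo an OTOC.

\noindent 3) If $i\ne j$ lie on a directed cycle of $\G$, then \eqref{eq:ND} holds for Lebesgue-almost all rates with spillover graph $\G$.
\end{theorem}

Thus the graphs on which responsible policies avert a tragedy for all rates are exactly the acyclic ones. Condition \eqref{eq:ND} places no lower bound on the spillovers, and the cycle may have any length. The tragedy survives small changes in the policies and in the initial state. Combining the two theorems also removes the first half of \eqref{eq:ND} from the question of global stability.

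\begin{corollary}\label{cor:iff}
If a directed cycle of $\G$ passes through a population with $x_i^*\ne\frac12$, then $\zs$ fails to be globally asymptotically stable for some responsible profile.
\end{corollary}

The mechanism is the following. Measure the peaks of a large oscillation of $n_i$ on the logit scale. In isolation, each peak is approximately the previous one multiplied by
\[
\chi_i:=\frac{\dRT^i\,\dPS^i}{\dTR^i\,\dSP^i},
\]
and responsible policies have $\chi_i<1$. Now suppose that a neighbor has a spell of high consumption while resource $i$ is recovering. The recovery takes longer, so high consumers in population $i$ become rarer. They then take longer to return, and the next peak is higher. If two populations do this to each other in turn, their peaks obey
\[
H_1'=\chi_1H_1+k_1H_2,\qquad H_2'=\chi_2H_2+k_2H_1',
\]
with $k_1,k_2>0$. This recursion can expand although $\chi_1,\chi_2<1$. The proof, in Appendix \ref{app:tragedy}, shows that the required timing can be arranged, that it maintains itself, and that the rest of the network can be made to relay the effect.

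The tragic policies can be written down for two identical populations. Let
\begin{equation}\label{eq:rhosigma}
\sigma_i:=\frac{\dSP^i}{\dSP^i+\dPS^i},\qquad
\rho_i:=\frac{\dRT^i}{\dRT^i+\dTR^i}.
\end{equation}
The responsible policies with $\dRT^i>0$ correspond homeomorphically to the pairs with $0<\rho_i<\sigma_i<1$.

\begin{proposition}\label{prop:example}
Let $N=2$, $\theta_{ii}=\theta$, $\alpha_{ii}=\alpha$, $\theta_{12}=\theta_{21}=0$ and $\alpha_{12}=\alpha_{21}=\kappa\in(0,\theta)$. Suppose both populations have the same values $0<\rho<\sigma<1$, and
\begin{equation}\label{eq:example}
\sigma<\Big(1+\frac\kappa\alpha\Big)\rho,\qquad
\rho\Big(2+\frac{\theta}{\alpha\sigma}\Big)\le1 .
\end{equation}
Then $\zs$ is locally asymptotically stable, and both resources undergo an OTOC from a nonempty open set of initial conditions.
\end{proposition}

If $\theta<\alpha$, then \eqref{eq:example} can be met for every $\kappa\in(0,\theta)$. For a concrete case, take the values $\dTR=10$, $\dPS=6$, $\theta=0.75$, $\alpha=1$ used in \cite{pn}, with $\kappa=0.1$ and the policy $(\dSP,\dRT)=(1,1.5)$. Then $\sigma=1/7$ and $\rho=3/23$ satisfy \eqref{eq:example}. This policy sustains the resource from every initial condition against an irresponsible neighbor, but not against a copy of itself.

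The sensitivity analysis in \cite{pn} suggests that rewarding mutual cooperation is generally the better way to raise the equilibrium resource level. In a network this reward also carries a risk. Indeed, a responsible population with $\dRT^i<0$ never suffers an OTOC (Lemma \ref{lem:bounded}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Design: indexing of incentives}\label{sec:design}

In \eqref{eq:net}, a population affects several resources but responds to only one. Suppose instead that its payoffs depend on a weighted average of resource levels:
\begin{equation}\label{eq:index}
\begin{aligned}
\dot x_i&=x_i(1-x_i)g_i(x_i,(Cn)_i),\\
\dot n_i&=\epsilon_in_i(1-n_i)h_i(x).
\end{aligned}
\end{equation}
The row-stochastic matrix $C$ is the \emph{index}, and \eqref{eq:net} is the case $C=I$. We call $C$ a \emph{footprint index} if there are resource weights $\pi_k>0$, common to all populations, such that
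\begin{equation}\label{eq:foot}
C_{ik}=\frac{\pi_kB_{ki}}{\sum_l\pi_lB_{li}} .
\end{equation}

\begin{theorem}[Footprint indices]\label{thm:index}
The following hold for system \eqref{eq:index}.

\noindent 1) Let $C$ be a footprint index. For every responsible profile that has an interior fixed point, this point is globally asymptotically stable. Every target $n^*\in(0,1)^N$ is the resource level at such a point for some responsible profile.

\noindent 2) Let $N\ge3$. Suppose that all entries and all $2\times2$ minors of $B$ are nonzero, and that no row permutation of $B$ is reciprocal. If $C$ is not a footprint index, then after multiplying the matrices $A_1^{(i)}$ by suitable positive constants, some responsible profile has an interior fixed point that is not asymptotically stable.
\end{theorem}

Item 1 holds on every graph and does not need reciprocity. The hypotheses on $B$ in item 2 say that finitely many nonzero polynomials do not vanish, so they hold for almost all rates on the complete graph.

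Proportionality between impact and response is a classical sufficient condition for stability in consumer--resource models, and item 1 adapts the Volterra-type Lyapunov function used there \cite{case}. Large random ecosystems are known to lose stability when this proportionality is sufficiently violated \cite{blumenthal}. Item 2 shows that here it is exactly necessary. The proof is in Appendix \ref{app:index}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}

We studied populations that each have the dominant effect on a local resource and each follow a responsible policy. These policies always succeed on acyclic networks. On any other network they can produce an oscillating tragedy for almost all rates, and local stability does not rule this out. Indexing incentives to footprints restores the global stability of an interior equilibrium.

Some cases remain open. We have not decided global stability for reciprocal networks in which $x_i^*=\frac12$ for every population on a cycle. When \eqref{eq:ND} fails for all pairs in a non-reciprocal network, we obtain instability but not an OTOC. It would also be useful to describe all safe indices for two populations and for sparse networks.

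%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

We begin with notation. For a responsible policy, write
\[
g_i(x,n)=m_i(x)\,(\nu_i(x)-n),
\]
where $m_i:=-\partial g_i/\partial n$ is positive on $[0,1]$ and $\nu_i(x):=g_i(x,0)/m_i(x)$. Then $\nu_i(0)=\sigma_i<1$, $\nu_i(1)=\rho_i$, and
\[
\nu_i'=-Y_i/m_i^2,\qquad Y_i:=\dTR^i\dSP^i-\dRT^i\dPS^i .
\]
By \eqref{eq:resp}, $Y_i>0$ and $\nu_i(\bar x_i)>0$. Hence $\nu_i$ is strictly decreasing and maps $[0,\bar x_i]$ into $(0,1)$. We use the coordinates
\[
u_i:=\int_{1/2}^{x_i}\frac{dy}{y(1-y)m_i(y)},\qquad
v_i:=\frac1{\epsilon_i}\log\frac{n_i}{1-n_i},
\]
which are increasing diffeomorphisms from $(0,1)$ onto $\R$. Regarding $x_i$ and $n_i$ as functions of $u_i$ and $v_i$, system \eqref{eq:net} becomes
\begin{equation}\label{eq:uv}
\dot u_i=\nu_i(x_i)-n_i,\qquad \dot v=h(x)=B(x-x^*).
\end{equation}
The right-hand side is bounded. For \eqref{eq:index}, replace $n_i$ by $(Cn)_i$. By Assumption \ref{as:dom}, $B$ is strictly row diagonally dominant, so all of its principal submatrices are invertible.

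\subsection{Analysis of individual populations}

\begin{lemma}\label{lem:balance}
Let $J\subseteq\{1,\dots,N\}$ and fix $x_k\in[0,1]$ for $k\notin J$. The equations $h_i(x)=0$, $i\in J$, have a unique solution $x_J$, and it lies in $\prod_{i\in J}[\underline x_i,\bar x_i]$.
\end{lemma}

\begin{proof}
By \eqref{eq:hbounds}, the map $x_J\mapsto(x_i-h_i(x)/B_{ii})_{i\in J}$ sends this box into itself, so it has a fixed point there. Uniqueness holds because $B_{JJ}$ is invertible.
\end{proof}

\begin{lemma}\label{lem:conv}
Let population $i$ be responsible. Suppose that along a trajectory $h_i(x(t))=B_{ii}(x_i(t)-\hat x)+\Delta(t)$, where $\hat x\in[\underline x_i,\bar x_i]$ and $\Delta$ decays exponentially. Then $(x_i,n_i)\to(\hat x,\nu_i(\hat x))$ exponentially.
\end{lemma}

The lemma applies with $\hat x=\bar x_i$ when the other populations are irresponsible. Their functions $g_j$ are negative on $[0,1]^2$, so $x_j\to0$ exponentially.

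\begin{proof}
Drop the index $i$ from the variables. Let $\hat n:=\nu(\hat x)\in(0,1)$, and let $(\hat u,\hat v)$ correspond to $(\hat x,\hat n)$. The function
\[
V:=B_{ii}\int_{\hat u}^{u}(x-\hat x)\,du+\int_{\hat v}^{v}(n-\hat n)\,dv
\]
is nonnegative and proper, and
\[
\dot V=B_{ii}(x-\hat x)(\nu(x)-\nu(\hat x))+(n-\hat n)\Delta(t).
\]
The first term is nonpositive and the second is integrable. So the trajectory is bounded and the first term is integrable too. Barbalat's lemma gives $x\to\hat x$. Applied to $u$, it then gives $\dot u\to0$, so $n\to\hat n$. The planar Jacobian at the limit has negative trace and positive determinant. Since $\Delta$ decays exponentially, so does the distance to the limit.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let population $i$ be responsible with $\dRT^i<0$. If $(u_i(0),v_i(0))$ ranges over a bounded set, then $|v_i(t)|$ is bounded for $t\ge0$, uniformly in the behavior of the other populations.
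\end{lemma}

\begin{proof}
Drop the index $i$. Since $\nu(1)<0$, we have $\dot u<0$ for large $u$. So $u$ is bounded above. Velocities are bounded, so for each further bound it suffices to show that the coordinate moves outward only for a bounded time during any stay beyond a threshold.

During a stay in $\{n\ge(1+\sigma)/2\}$ we have $\dot u\le-(1-\sigma)/2$. As $u$ is bounded above, after a bounded time $x\le\underline x$, and then $\dot v\le0$ by \eqref{eq:hbounds}. So $v$ is bounded above.

During a stay in $\{x\le\underline x/2\}$ we have $\dot v\le-B_{ii}\underline x/2$. As $v$ is bounded above, after a bounded time $n\le\nu(\underline x)$, and then $\dot u\ge0$. So $u$ is bounded below.

Choose $x'\in(\bar x,1)$ with $\nu(x')>0$. During a stay in $\{n\le\nu(x')/2\}$ we have $\dot u\ge\nu(x')/2$ whenever $x\le x'$. As $u$ is bounded below, after a bounded time $x\ge x'$ for the rest of the stay, and then $\dot v>0$. So $v$ is bounded below.
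\end{proof}

\subsection{Analysis of the Jacobian}\label{app:jac}

Let $(x^*,n^*)$ be an interior fixed point of \eqref{eq:index}. Put $\nu_i^*:=\nu_i(x_i^*)=(Cn^*)_i$ and $\mu_i:=-g_i(x_i^*,1)>0$. The number $\mu_i$ does not depend on the policy, and $m_i(x_i^*)=\mu_i/(1-\nu_i^*)$. In the coordinates $(u,v)$, the Jacobian is $\left[\begin{smallmatrix}-\Gamma&-CE\\BD&0\end{smallmatrix}\right]$, where $D,E,\Gamma$ are diagonal with entries
\begin{equation}\label{eq:DEG}
\begin{gathered}
D_i=\frac{x_i^*(1-x_i^*)\mu_i}{1-\nu_i^*},\qquad E_i=\epsilon_in_i^*(1-n_i^*),\\
\gamma_i=x_i^*(1-x_i^*)(1-\nu_i^*)Y_i/\mu_i .
\end{gathered}
\end{equation}
Its characteristic polynomial is
\begin{equation}\label{eq:char}
\det(s^2I+s\Gamma+DCEB).
\end{equation}
The linear map from the policy to $(g_i(x_i^*,0),Y_i)$ is invertible. If $g_i(x_i^*,0)>0$ and $Y_i=0$, the policy is a positive multiple of $(\dPS^i,\dTR^i)$. It becomes responsible when $Y_i$ is made slightly positive. This gives the following fact.

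\smallskip
\noindent\textbf{(F)} Responsible policies realize every $\nu_i^*\in(0,1)$ together with every sufficiently small $\gamma_i>0$. The required smallness is locally uniform in $\nu_i^*$ and $A_1^{(i)}$.
\smallskip

The sign test in the next proof is modeled on the criterion for real stability of multi-affine polynomials in \cite{branden}.

\begin{lemma}\label{lem:unstable}
Let $K$ be a nonnegative $N\times N$ matrix with positive diagonal. Suppose that either

\noindent (i) $K$ is strictly row diagonally dominant and not reciprocal, or

\noindent (ii) $K$ has a non-reciprocal $3\times3$ principal submatrix whose $2\times2$ principal minors are positive.

\noindent Then there is $a\in(0,\infty)^N$ with the following property. For every $\omega>0$ there are positive vectors $(d,\gamma)$ arbitrarily close to $(\omega^2a,0)$ such that $\det(s^2I+s\diag(\gamma)+\diag(d)K)$ has a root with positive real part.
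\end{lemma}

\begin{proof}
Let $F(\zeta):=\det(\diag(\zeta)+K)$. To \emph{eliminate} an index $k$ is to fix $\zeta_k<0$ with $K_{kk}+\zeta_k\ne0$ and pass to the Schur complement, whose entries are $K_{ij}-K_{ik}K_{kj}/(K_{kk}+\zeta_k)$. We first eliminate all but two indices so that the remaining matrix $Q$ satisfies
\begin{equation}\label{eq:Q}
Q_{11}>0,\qquad Q_{12}Q_{21}<0 .
\end{equation}
These conditions are open, and elimination with $\zeta_k$ very negative changes the other entries arbitrarily little. So it suffices to achieve \eqref{eq:Q} starting from a principal submatrix.

\noindent\textbf{Step 1: reduction of (i) to (ii).} Restrict $K$ to a shortest cycle violating \eqref{eq:kolm}, oriented so that its forward product is the larger one. Suppose $K_{ij}>0$ for distinct $i,j$ that are not adjacent on the cycle. Let $f_1,f_2>0$ be the forward products along the arcs from $i$ to $j$ and from $j$ to $i$, and let $b_1,b_2$ be the backward products. By minimality, $K_{ij}f_2=K_{ji}b_2$ and $K_{ji}f_1=K_{ij}b_1$. Hence $K_{ji}>0$ and $f_1f_2=b_1b_2$, a contradiction. So the cycle has no chords.

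If its length exceeds three, eliminate one index $k$ with $\zeta_k=-2K_{kk}$. The new entries are $K_{ij}+K_{ik}K_{kj}/K_{kk}$. The new matrix is nonnegative and strictly row dominant. It is supported on the diagonal and a chordless cycle with one less index, and both cycle products are divided by $K_{kk}$. Repeating this, we reach a $3\times3$ matrix as in (ii).

\noindent\textbf{Step 2: three indices.} Scaling the rows only rescales $\zeta$, so assume that the diagonal entries equal $1$. Label the indices so that
\begin{equation}\label{eq:tri}
K_{12}K_{23}K_{31}>K_{21}K_{32}K_{13}.
\end{equation}
Consider the three cyclically related inequalities
\[
K_{12}>K_{13}K_{32},\quad K_{23}>K_{21}K_{13},\quad K_{31}>K_{32}K_{21}.
\]
If the first two failed, the left side of \eqref{eq:tri} would be at most $K_{13}K_{31}<1$ times the right side. By cyclic symmetry at most one fails, and we rotate the labels so that the first two hold.

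Eliminate index $3$ with $\zeta_3=1/t-1$, where $t>1$. Then $Q_{ij}=K_{ij}-tK_{i3}K_{3j}$. Let $t_0:=K_{21}/(K_{23}K_{31})$. The entry $Q_{12}$ is positive at $t=1$ by the first inequality, and at $t=t_0$ by \eqref{eq:tri}. The entry $Q_{11}$ is positive at $t=1$ by the condition on minors, and at $t=t_0$ by the second inequality. Since $Q_{21}<0$ for $t>t_0$, any $t$ slightly above $\max\{1,t_0\}$ gives \eqref{eq:Q}.

\noindent\textbf{Step 3: an unstable root.} With the eliminated variables fixed, $F$ is a nonzero multiple of
\[
(\zeta_1+Q_{11})(\zeta_2+Q_{22})-Q_{12}Q_{21}.
\]
Take $\zeta_2$ very negative and solve $F=0$ for $\zeta_1$, which is then close to $-Q_{11}$. This gives a zero $\zeta^0\in(-\infty,0)^N$ of $F$ at which $\partial_1F\,\partial_2F<0$. So there is $b\in(0,\infty)^N$ orthogonal to $\nabla F(\zeta^0)$. By the holomorphic implicit function theorem, $F$ has zeros $\zeta=\zeta^0+\mathrm{i}\eta b+O(\eta^2)$. For small $\eta>0$ they satisfy $\operatorname{Re}\zeta_k<0<\operatorname{Im}\zeta_k$ for all $k$.

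For $s=\mathrm{i}\omega$, the equations $\zeta_k=(s^2+\gamma_ks)/d_k$ have the positive solution
\[
d_k=\frac{\omega^2}{|\operatorname{Re}\zeta_k|},\qquad
\gamma_k=\frac{\omega\operatorname{Im}\zeta_k}{|\operatorname{Re}\zeta_k|}.
\]
Since $s$ and $s^2$ are linearly independent over $\R$, the real solution $(d_k,\gamma_k)$ varies continuously when $s$ moves slightly into the right half-plane. This $s$ is the required root, with $a_k:=1/|\zeta_k^0|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Here $C=I$, and $DE=\diag(d)$ with $d_i=\epsilon_ix_i^*(1-x_i^*)\mu_in_i^*$.

\noindent\textbf{(1)} The polynomial \eqref{eq:char} factors over the strongly connected components of $\G$, so assume there is only one. For suitable weights, $\diag(\pi)B$ is symmetric. It is strictly diagonally dominant with positive diagonal, hence positive definite. Suppose $(s^2I+s\Gamma+\diag(d)B)r=0$ with $r\ne0$. Multiplying on the left by $\bar r^{\top}\diag(\pi_i/d_i)$ gives a quadratic equation for $s$ with three positive coefficients. Thus $\operatorname{Re}s<0$.

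\noindent\textbf{(2)} Apply Lemma \ref{lem:unstable}(i) to $K=B$, with $\omega$ so small that $\omega^2a_i<\epsilon_ix_i^*(1-x_i^*)\mu_i$ for all $i$. By (F), a responsible profile realizes the resulting $(d,\gamma)$. An eigenvalue with positive real part persists for nearby profiles.
\end{proof}

\subsection{Analysis of the oscillating tragedy}\label{app:tragedy}

Assume \eqref{eq:ND}, and label the two populations $1$ and $2$. We reduce the network to these two, construct a growing solution of a piecewise constant limit system, and show that trajectories of \eqref{eq:net} follow it. Describing heteroclinic dynamics by linear maps in logarithmic coordinates is an established method \cite{hofbauer,adp}. Growing oscillations caused by network cycles are also known in scheduling \cite{kumar}. The argument below is self-contained.

\smallskip
\noindent\textbf{Reduction to two populations.} Let $U:=\{1,2\}$ and $J:=\{3,\dots,N\}$, which may be empty. Define
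\[
w:=v_U-B_{UJ}B_{JJ}^{-1}v_J,\quad
\tilde B:=B_{UU}-B_{UJ}B_{JJ}^{-1}B_{JU}.
\]
By \eqref{eq:uv}, every trajectory satisfies exactly
\begin{equation}\label{eq:w}
\dot w=\tilde h(x_1,x_2):=\tilde B(x_U-x_U^*).
\end{equation}
The matrix $\tilde B$ is the inverse of $(B^{-1})_{UU}$, so \eqref{eq:ND} gives $\tilde B_{12}\tilde B_{21}\ne0$. Moreover $\tilde h(x_U)=h_U(x)$ when $x_J$ solves $h_J(x)=0$. By Lemma \ref{lem:balance}, $\tilde h_i$ therefore obeys the bounds \eqref{eq:hbounds}.

\smallskip
\noindent\textbf{The limit system.} Let $0<\rho_i<\sigma_i<1$ for $i=1,2$. Write $y:=(u_1,w_1,u_2,w_2)$ and $X_i:=\one[u_i>0]$, and consider
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot u_i&=\rho_iX_i+\sigma_i(1-X_i)-\one[w_i>0],\\
\dot w_i&=\tilde h_i(X_1,X_2).
\end{aligned}
\end{equation}
The velocity is constant on each open orthant. There, $\dot u_i$ has the sign of $-w_i$ and $\dot w_i$ has the sign of $u_i$. Call a solution \emph{regular} if at most one coordinate vanishes at any time. A regular solution crosses the coordinate hyperplanes transversally and is determined by any of its points. On a bounded time interval, nearby solutions cross the same hyperplanes in the same order. Their crossing times and crossing points are linear functions of the initial point. Let $\Sigma:=\{u_1=0\}\subset\R^4$.

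\begin{lemma}\label{lem:ray}
For a nonempty open set of parameters with $0<\rho_i<\sigma_i<1$, there are $y^*\in\Sigma$ and $\Lambda>1$ such that:

\noindent (a) The solution of \eqref{eq:limit} from $y^*$ is regular and reaches $\Lambda y^*$ at time $1$, after each pair $(u_i,w_i)$ has made one turn around the origin.

\noindent (b) The corresponding linear return map $M:\Sigma\to\Sigma$ has $\Lambda$ as a simple eigenvalue, and its other eigenvalues have smaller modulus.
\end{lemma}

\begin{proof}
Throughout, $\{i,j\}=\{1,2\}$. An \emph{on-phase} of $X_i$ is a maximal interval on which $X_i=1$, and an \emph{off-phase} is one on which $X_i=0$.

\noindent\textbf{Step 1: the timing.} We look for $\phi\in(0,1)$ with
\begin{equation}\label{eq:phi}
\tilde B_{12}(x_2^*-\phi)>0,\qquad \tilde B_{21}(\phi-1+x_1^*)>0 .
\end{equation}
If $\tilde B_{12}\tilde B_{21}<0$, a value near $0$ or near $1$ works. If $\tilde B_{12}\tilde B_{21}>0$, a solution exists when $\tilde B_{12}(x_1^*+x_2^*-1)>0$.

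The last condition can be arranged by symmetry. The reflection $(u_i,w_i)\mapsto(-u_i,-w_i)$ turns \eqref{eq:limit} into a system of the same form and with the same sign properties. It replaces $(x_i^*,\rho_i,\sigma_i)$ by $(1-x_i^*,1-\sigma_i,1-\rho_i)$, and reverses the signs of both $\tilde B_{12}$ and $\tilde B_{21}$. The statement of the lemma is invariant under it. Reflecting neither, one, or both populations gives $\tilde B_{12}(x_1^*+x_2^*-1)$ the four values
\[
\tilde B_{12}\big[\pm(x_1^*-\tfrac12)\pm(x_2^*-\tfrac12)\big].
\]
One of them is positive by \eqref{eq:ND}. So we may assume \eqref{eq:phi}.

Let $e_i:=\one[\tilde B_{ij}>0]$, the value of $X_j$ that favors resource $i$. Then
\begin{equation}\label{eq:pq}
\tilde h_i=p_iX_i-q_i(1-X_i)-\beta_i\one[X_j\ne e_i],
\end{equation}
where $\beta_i:=|\tilde B_{ij}|>0$, and $p_i,q_i>0$ by the sign properties.

Put $c_1:=0$ and $c_2:=\phi$. Consider the $1$-periodic square waves $X_i$ with on-phases $(c_i-x_i^*,c_i)+\mathbb Z$. Condition \eqref{eq:phi} says exactly that $X_j=e_i$ near the times at which $X_i$ switches off. After a small change of $\phi$, the four switching times are distinct modulo $1$. Fix $H>0$ so small that the intervals
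\[
Z_i:=[c_i-H/p_i,\;c_i+H/q_i]
\]
are disjoint modulo $1$, and $Z_i$ contains no switching time other than $c_i$.

\noindent\textbf{Step 2: a growing solution.} We prescribe the solution and then solve for the policies. For $\Lambda\ge1$ let $\psi(t):=\Lambda t+1$. Given $f_i$ near $1-x_i^*$, let $X_i$ be off on $(c_i,c_i+f_i)$ and on during $(c_i+f_i,\psi(c_i))$. Extend it by $X_i\circ\psi=X_i$, and put
\[
w_i(t):=H+\int_{c_i}^t\tilde h_i(X_1,X_2)\,ds .
\]
We require $w_i(\psi(c_i))=\Lambda H$ for $i=1,2$, which implies $w_i\circ\psi=\Lambda w_i$. While the order of the switching times is unchanged, these are two linear equations for $(f_1,f_2)$, with coefficients continuous in $\Lambda$. At $\Lambda=1$ they read
\[
\tilde B\,(1-f_1-x_1^*,\;1-f_2-x_2^*)^\top=0 .
\]
Since $\tilde B$ is invertible, they have a solution near $(1-x_1^*,1-x_2^*)$ for all $\Lambda$ near $1$. The properties of $Z_1,Z_2$ persist, with iterates of $\psi$ in place of integer shifts.

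The function $w_i$ increases on on-phases and decreases on off-phases. On $Z_i$ its slopes are $p_i$ and $-q_i$. So $w_i\ge0$ exactly on $Z_i$ and its images under iterates of $\psi$. Let $\tau_i$ be the length of the on-phase ending at $c_i$, and define
\[
\rho_i:=\frac{H}{p_i\tau_i}\in(0,1),\qquad
\sigma_i:=\frac{H}{q_if_i}\in(0,1).
\]
These are the fractions of each on-phase and each off-phase during which $w_i>0$. Integrate the first equation of \eqref{eq:limit}, with the prescribed $X_i$, from $u_i(c_i)=0$. Then $u_i$ vanishes at every switch of $X_i$. It rises and then falls on on-phases, and does the reverse on off-phases. So $X_i=\one[u_i>0]$ away from the switches, and we have a regular solution with $y\circ\psi=\Lambda y$.

At $\Lambda=1$, the integral of \eqref{eq:pq} over a period is zero. Since $X_j\ne e_i$ for part of the period, $p_i\tau_i>q_if_i$, that is, $\rho_i<\sigma_i$. This persists for $\Lambda$ slightly above $1$. Fixing such a $\Lambda$ proves (a) with $y^*:=y(0)$.

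\noindent\textbf{Step 3: the return map.} Consider a solution starting in $\Sigma$ near $y^*$, over its first two turns. The switch-offs of $X_1$ and $X_2$ alternate, and $X_j=e_i$ whenever $w_i\ge0$.

Suppose that $X_i$ switches off when $w_i=H_i$. Then $w_i$ is positive for a time $H_i/p_i$ before the switch and $H_i/q_i$ after it. Since $u_i$ vanishes at both ends of every phase, the adjacent on-phase and off-phase have lengths
\begin{equation}\label{eq:lengths}
\frac{H_i}{p_i\rho_i}\quad\text{and}\quad\frac{H_i}{q_i\sigma_i}.
\end{equation}
Between consecutive switch-offs of $X_i$ there is one switch-off of $X_j$, and the set $\{X_j\ne e_i\}$ is one of the two phases adjacent to it. By \eqref{eq:lengths}, its length is a constant $\ell_j>0$ times the value of $w_j$ at that switch-off.

Let $H_1,H_2,H_1',H_2'$ be the peak values at four successive switch-offs, starting at time $0$. Integrating \eqref{eq:pq} between switch-offs and using \eqref{eq:lengths} gives
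\begin{equation}\label{eq:peaks}
\begin{aligned}
\frac{1-\rho_1}{\rho_1}H_1'&=\frac{1-\sigma_1}{\sigma_1}H_1+\beta_1\ell_2H_2,\\
\frac{1-\rho_2}{\rho_2}H_2'&=\frac{1-\sigma_2}{\sigma_2}H_2+\beta_2\ell_1H_1'.
\end{aligned}
\end{equation}
Thus $(H_1',H_2')^\top=M_0(H_1,H_2)^\top$ for a matrix $M_0$ with positive entries.

Let $\varphi$ be the delay from the first switch-off of $X_1$ to that of $X_2$, and let $\varphi'$ be the next such delay. Then $\varphi'-\varphi$ is the difference of the two cycle lengths. By \eqref{eq:lengths} and \eqref{eq:peaks}, it is linear in $(H_1,H_2)$.

The linear functions $(H_1,H_2,\varphi)$ are coordinates on $\Sigma$. Indeed, $H_1=w_1(0)$ determines $X_1$ on $[0,\varphi]$, and $(u_2(0),w_2(0))$ is then recovered by integrating backward from $(0,H_2)$ at time $\varphi$. In these coordinates,
\[
M=\begin{bmatrix}M_0&0\\ *&1\end{bmatrix}.
\]
By (a), $M_0$ has a positive eigenvector with eigenvalue $\Lambda$. By the Perron--Frobenius theorem, its other eigenvalue has smaller modulus. The remaining eigenvalue of $M$ is $1<\Lambda$. This proves (b).

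Finally, $M$ depends continuously on $(\rho_i,\sigma_i)$, and so do its simple dominant eigenvalue and eigenvector. After rescaling $y^*$ to keep the return time equal to $1$, (a) and (b) hold for all nearby parameters.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let the policies of populations $1$ and $2$ have $0<\rho_i<\sigma_i<1$ and satisfy (a) and (b) of Lemma \ref{lem:ray}. Let every $k\in J$ be responsible with $\dRT^k<0$. Then $n_1$ and $n_2$ undergo an OTOC from a nonempty open set of initial conditions.
\end{lemma}

\begin{proof}
Fix a bounded open set of initial values for $(u_J,v_J)$. By Lemma \ref{lem:bounded}, $v_U-w$ is uniformly bounded for $t\ge0$ on all trajectories with such initial values. We consider only these trajectories.

\noindent\textbf{Step 1: rescaled trajectories.} Let $y^k(\cdot)$ be the $y$-components of such trajectories, each observed from some nonnegative time onward. Suppose $r_k\to\infty$ and $y^k(0)/r_k\to y_0$, and that the solution of \eqref{eq:limit} from $y_0$ is regular on $[0,\bar t]$. We claim that $y^k(r_kt)/r_k$ converges to it uniformly on $[0,\bar t]$.

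These functions are uniformly Lipschitz. Let $\bar y$ be the uniform limit of a subsequence. Where $\bar w_i\ne0$, the resource $n_i$ tends to $\one[\bar w_i>0]$ locally uniformly, because $v_i-w_i$ is bounded. Since $\nu_i\in[\rho_i,\sigma_i]\subset(0,1)$, the function $\bar u_i$ is strictly monotone there, in the direction of $-\bar w_i$. Where $\bar u_i\ne0$, the fraction $x_i$ tends to $\one[\bar u_i>0]$. By \eqref{eq:w} and \eqref{eq:hbounds}, $\bar w_i$ is strictly monotone there, in the direction of $\bar u_i$.

Thus $\bar y$ obeys \eqref{eq:limit} in each open orthant, and it passes at once into the next orthant whenever exactly one coordinate vanishes. By induction over the finitely many crossings, $\bar y$ is the regular solution. This proves the claim.

\noindent\textbf{Step 2: an invariant cone.} Write $\Sigma=\R y^*\oplus\Sigma_0$ with $\Sigma_0$ invariant under $M$. By (b), there is a norm on $\Sigma_0$ with $\|M\xi\|\le\Lambda_0\|\xi\|$ for some $\Lambda_0<\Lambda$. Choose $\eta>0$ small, and then $\delta>0$ small. For $\|\xi\|\le\delta$, the solution of \eqref{eq:limit} from $y^*+\xi$ is regular on $[0,1+\eta]$. It meets $\Sigma$ exactly once during $[1-\eta,1+\eta]$, at an interior time and at the point $\Lambda y^*+M\xi$.

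By Step 1 and compactness, a true trajectory through $r(y^*+\xi)$ meets $\Sigma$ again, at least $r(1-\eta)$ time units later, at a point
\[
r(\Lambda y^*+M\xi+o(1))=:r'(y^*+\xi').
\]
Here $o(1)$ is uniform as $r\to\infty$. So there is $r_0$ such that $r\ge r_0$ implies $r'\ge\frac{1+\Lambda}{2}r$ and $\|\xi'\|<\delta$. The trajectory therefore returns infinitely often, at scales $r$ that tend to infinity.

By (a) and Step 1, in each late round both $w_1$ and $w_2$ exceed $cr$ and fall below $-cr$, for a constant $c>0$. Hence $v_1$ and $v_2$ are unbounded above and below. This is an OTOC in both resources.

The initial states with $r>r_0$, $\|\xi\|<\delta$ and $(u_J,v_J)$ in the fixed open set form a relatively open subset of $\{u_1=0\}\subset\R^{2N}$. If $r_0$ is large, then $\dot u_1\ne0$ on this subset, because $|w_1|$ is large. The orbits through it therefore fill an open set.
\end{proof}

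\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(1)} Order the populations so that every edge $j\to i$ has $j<i$. Then $h_i=B_{ii}(x_i-x_i^*)+\sum_{j<i}B_{ij}(x_j-x_j^*)$. By induction and Lemma \ref{lem:conv}, each $(x_i,n_i)$ converges exponentially to $(x_i^*,n_i^*)$. Both sides of \eqref{eq:kolm} vanish for an acyclic network, so local stability follows from Theorem \ref{thm:local}.

\noindent\textbf{(2)} Combine Lemmas \ref{lem:ray} and \ref{lem:transfer}. The profiles they allow are responsible and form a nonempty open set.

\noindent\textbf{(3)} The quantities $(B^{-1})_{ij}$, $(B^{-1})_{ji}$ and $x_i^*-\frac12$ are rational functions of the rates on the diagonal and on the edges of $\G$. It suffices to check that none vanishes identically. If $B$ is the identity plus unit entries along one simple path from $j$ to $i$, then $(B^{-1})_{ij}=\pm1$. The same argument applies to $(B^{-1})_{ji}$. Without spillovers, $x_i^*=\alpha_{ii}/(\alpha_{ii}+\theta_{ii})$, which is not constant.
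\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $B$ is not reciprocal, apply Theorem \ref{thm:local}. Otherwise let $K$ be the principal submatrix of $B$ on the strongly connected component of $i$. By block triangularity, $K^{-1}$ is the corresponding submatrix of $B^{-1}$. Row $i$ of $K$ has a nonzero off-diagonal entry, and hence so does row $i$ of $K^{-1}$, say in column $j$. Since $K^{-1}\diag(\pi)^{-1}$ is symmetric, $(K^{-1})_{ji}\ne0$ as well. So \eqref{eq:ND} holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Local stability follows from Theorem \ref{thm:local}. In \eqref{eq:pq} we have $e_i=1$, $p_i=\theta$, $q_i=\alpha$ and $\beta_i=\kappa$. Let $\lambda$ be the positive root of
\begin{equation}\label{eq:lambda}
\frac{1-\rho}{\rho}\lambda^2=\frac{1-\sigma}{\sigma}+\frac{\kappa}{\alpha\sigma}\lambda .
\end{equation}
The first inequality in \eqref{eq:example} gives $\lambda>1$. Define $G$ by
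\[
(1+\lambda)G+\frac{\lambda}{\alpha\sigma}=\frac{\lambda^2}{\theta\rho}.
\]
The second inequality in \eqref{eq:example} gives $\lambda(1/\rho-1)>1+\theta/(\alpha\sigma)$, which is equivalent to $G>\lambda/\theta$.

Let the populations take off-phases in turn. The $k$-th off-phase starts at peak $\lambda^k$ and lasts $\lambda^k/(\alpha\sigma)$. It is followed by a gap of length $\lambda^kG$ in which both populations are on. By the definition of $G$, all phases have the lengths \eqref{eq:lengths}. By \eqref{eq:lambda}, the peaks satisfy \eqref{eq:peaks}. Since $G>\lambda/\theta$, each rise of $w_i$ from $0$ to its peak lies within a gap.

As in Step 2 of Lemma \ref{lem:ray}, this defines a regular solution of \eqref{eq:limit}. After rescaling it satisfies (a) with $\Lambda=\lambda^2$, and $X_j=1$ whenever $w_i\ge0$. Step 3 of that proof gives (b), and Lemma \ref{lem:transfer} applies.
\end{proof}

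\subsection{Analysis of indices}\label{app:index}

\begin{proof}[Proof of Theorem \ref{thm:index}]
For any index $C$ and any $n^*\in(0,1)^N$, fact (F) gives a responsible profile with $\nu_i^*=(Cn^*)_i$. Then $(x^*,n^*)$ is a fixed point.

\noindent\textbf{(1)} Let $(u^*,v^*)$ correspond to an interior fixed point, and put $W_i:=\sum_l\pi_lB_{li}$. The function
\[
\begin{aligned}
V:={}&\sum_iW_i\int_{u_i^*}^{u_i}(x_i-x_i^*)\,du_i\\
&+\sum_k\pi_k\int_{v_k^*}^{v_k}(n_k-n_k^*)\,dv_k
\end{aligned}
\]
is positive definite and proper. Since $W_iC_{ik}=\pi_kB_{ki}$, the cross terms in $\dot V$ cancel, and
\[
\dot V=\sum_iW_i(x_i-x_i^*)(\nu_i(x_i)-\nu_i(x_i^*))\le0 .
\]
On an invariant subset of $\{\dot V=0\}$ we have $x=x^*$, and hence $Cn=Cn^*$. A footprint index is invertible, so $n=n^*$. LaSalle's invariance principle completes the proof.

\noindent\textbf{(2)} Suppose that all interior fixed points are asymptotically stable, for all scalings of the matrices $A_1^{(i)}$ and all responsible profiles. We show that $C$ is a footprint index. First, $C$ is invertible, since otherwise the interior fixed points would not be isolated.

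As $n^*$ varies, $(E_1,\dots,E_N)$ covers an open set. For each $n^*$, \eqref{eq:DEG} and (F) let us choose $D$ to be any positive diagonal matrix, and then $\Gamma$ to be any sufficiently small one. Put $K:=CEB$. Its entries are the positive linear forms
\[
K_{ij}=\sum_kC_{ik}B_{kj}E_k .
\]
By the Cauchy--Binet formula and the hypothesis on the minors of $B$, each $2\times2$ principal minor of $K$ is a nonzero polynomial in $E$. Suppose that the minor on $\{i,j\}$ were negative for some $n^*$. With $D_i=D_j=1$ and the other $D_k$ small, $DK$ would have a negative eigenvalue. With $\Gamma=\gamma I$, the polynomial \eqref{eq:char} would then have a positive root.

So all these minors are positive on a nonempty open set of $E$. On that set, Lemma \ref{lem:unstable}(ii) forces
\begin{equation}\label{eq:poly}
K_{ij}K_{jl}K_{li}=K_{ji}K_{lj}K_{il}
\end{equation}
for all distinct $i,j,l$. Hence \eqref{eq:poly} is an identity of polynomials in $E$.

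If every row of $C$ has only one nonzero entry, then $C$ is a permutation matrix, and $K$ is a row permutation of $B$ with rescaled rows. A positive matrix satisfying \eqref{eq:poly} is reciprocal, because a shortest violating cycle has no chords. This contradicts the hypothesis on $B$.

So some row $i$ of $C$ has at least two nonzero entries. Let $j\ne i$ and choose a third index $l$. By unique factorization in \eqref{eq:poly}, the form $K_{ij}$ is proportional to $K_{lj}$, $K_{il}$ or $K_{ji}$. The first case would make rows $i$ and $l$ of $C$ proportional. The second would make a $2\times2$ minor of $B$ vanish. Hence $K_{ji}=t_jK_{ij}$ for some $t_j>0$.

Set $t_i:=1$ and $\pi_k:=C_{ik}/B_{ki}$. Comparing coefficients gives $C_{jk}=t_j\pi_kB_{kj}$ for all $j$ and $k$. Every $\pi_k$ is positive because $C$ is invertible. Since the rows of $C$ sum to one, $C$ has the form \eqref{eq:foot}.
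\end{proof}

\end{document}
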